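\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Defs}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\En}{\mathcal E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}

\title{Order-Optimal Bound on Total Privacy Loss for the Shuffle Model\\
with Personalized Randomizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the users of a single-message shuffle protocol run different local
randomizers, their messages need not contain clones of one another. Liu et al.\
proposed to measure the amplification instead by the error of a hypothesis test
on one message. This principle can fail for an individual user. We prove that it
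holds in total. Let user $i$ run an arbitrary pure $\epsilon_i$-locally private
randomizer. Let $a_i$ be the fraction of her maximal local privacy loss that
survives shuffling, measured in Le Cam divergence for a given pair of her inputs
and the worst inputs of the other users. Let $r_i$ be the probability that an
explicit likelihood test recognizes one of her messages. Then
$\sum_i e^{-\epsilon_i}a_i\le C\sum_i e^{-\epsilon_i}r_i$ for a universal
constant $C$. No overlap, tail or alphabet-size condition is needed. The bound is
order-optimal for every profile: each protocol has a counterpart with the same
$\epsilon_i$ and $r_i$ in which $a_i\ge r_i/4$ for all $i$. For budgets at most
$1$, we determine the total loss of personalized Laplace mechanisms up to a
constant factor, derive central $(\epsilon,\delta)$ guarantees for all but a
prescribed fraction of users under pure and approximate local privacy, and bound
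the loss of every user once dummy messages are added.
\end{abstract}

\section{Introduction}

In the shuffle model \cite{bittau}, users randomize their data locally and a
shuffler hides who sent which message. If all users share one randomizer, the
central guarantee is much stronger than the local one
\cite{erlingsson,balle,fmt1,fmt2}. The proofs rest on the fact that every message
is, with some probability, a sample from a common distribution.

Personalized privacy removes this common distribution. Laplace mechanisms with
different budgets already have unbounded density ratios, and general randomizers
may have different supports. Liu, Liu, Xiong, Gu and Chen \cite{source} suggested
a way around the difficulty: quantify how users confound one another by a
hypothesis test on a single message, and read off the amplification from the
testing error. Their analysis uses that error as the weight of a clone, which is
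not valid for general randomizers (Section~\ref{sec:examples}). The question
behind it remains. \emph{If one message does not reveal its sender, must
shuffling amplify privacy, and by how much?}

The obstacle is that the analyzer sees all messages together and knows that each
user sent exactly one. She can reason by elimination, along chains of any length.
This may fully expose a user whose message, viewed alone, is almost anonymous.

We show that elimination increases the total loss by at most a constant factor
over what single-message testing predicts. Suppose for the moment that the
randomizers are pure with budgets at most $1$. Let $Q_i$ be the message law of
user $i$ on any fixed input, and put
\[
\kappa=\sum_{i=1}^n\int\frac{Q_i^2}{Q_1+\dots+Q_n}\in[1,n].
\]
This is the expected number of correct answers when each message is attributed,
separately, to a user drawn in proportion to the likelihoods. Let
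$a_i^*\in[0,1]$ be the fraction of the maximal local loss of user $i$ that
survives on her worst neighboring datasets. Then
\begin{equation}\label{eq:intro}
a_1^*+\dots+a_n^*\le C\kappa .
\end{equation}
Each term may be attained on a different dataset. For a common randomizer,
$\kappa=1$, and symmetry gives the usual rate $a_i^*=O(1/n)$.

The proof has two parts. First, we show that $O(\kappa)$ dummy messages, with the
help of the real users, can hide one extra message from any user. Second, we use
these dummies as an interpolation device. They show that the batch carries only
$O(\kappa)$ nats about independent bounded perturbations of the users' laws. The
protocol in \eqref{eq:intro} contains no dummies.

The contributions are the following.
\begin{itemize}
\item We bound the total central loss for arbitrary pure randomizers and budgets
of any size. A linear attack shows that the bound is optimal up to a constant for
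every profile of budgets and recognition probabilities
(Theorem~\ref{thm:main}). For Laplace mechanisms with budgets at most $1$, both
sides of \eqref{eq:intro} have the same order.
\item For pure or approximate randomizers with budgets at most $1$, we obtain
central guarantees for most users, in one round and over adaptive rounds
(Theorem~\ref{thm:dp}).
\item For pure randomizers with budgets at most $1$ and $s$ above a universal
constant, $O(s\kappa)$ dummy messages make the testing principle valid for every
user, up to an additive $O(1/s)$ (Theorem~\ref{thm:dummy}).
\end{itemize}
The constants are large. The results identify orders of magnitude and are not
meant as a numerical accountant.

\section{Preliminaries}

Messages lie in a standard Borel space $\Y$. We identify measures with their
densities, set $0/0=0$, and write $\mu f=\int f\,d\mu$,
$\mu f^2=\int f^2d\mu$ and $|\mu|=\mu(\Y)$. Logarithms are natural. The letter
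$C$ denotes universal constants that may change between occurrences.

\subsection{Central and Local Differential Privacy}

Two laws $\mu_0,\mu_1$ are $(\epsilon,\delta)$-close if
$\mu_b(F)\le e^\epsilon\mu_{1-b}(F)+\delta$ for all events $F$ and $b\in\{0,1\}$.

\begin{Defs}[Local privacy]
A randomizer $R$ is $(\epsilon,\delta)$-LDP if $R(x)$ and $R(x')$ are
$(\epsilon,\delta)$-close for all $x,x'$. It is pure, or $\epsilon$-LDP, if
$\delta=0$.
\end{Defs}

\begin{Defs}[Central privacy of a user]
A mechanism $M$ is $(\epsilon,\delta)$-DP for user $i$ if $M(D)$ and $M(D')$ are
$(\epsilon,\delta)$-close whenever $D,D'$ differ only in entry $i$.
\end{Defs}

We measure loss by the Le Cam divergence
$\Delta(\mu_0,\mu_1)=\frac12\int(\mu_1-\mu_0)^2/(\mu_1+\mu_0)$. It is jointly
convex and decreases under post-processing. It satisfies
$\frac12H^2\le\Delta\le H^2$, where $H^2=\int(\sqrt{\mu_1}-\sqrt{\mu_0})^2$. Its
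maximum over $(\epsilon,0)$-close pairs is $\tanh^2(\epsilon/2)$.

\subsection{Shuffle-based Privacy}

User $i$ sends $Y_i\sim R_i(x_i)$, independently of the others. The analyzer
knows the randomizers and sees the multiset $S$ of messages, whose law is $M(D)$.
Unless stated otherwise, $R_i$ is $\epsilon_i$-LDP with $\epsilon_i>0$. Put
$t_i=\tanh(\epsilon_i/2)$ and $\beta_i=e^{-\epsilon_i}$.

\begin{Defs}[Amplification factor]
Choose two inputs $x_i^0,x_i^1$ for each user. Let
\[
a_i=t_i^{-2}\sup\Delta\big(M(D^0),M(D^1)\big),
\]
where $D^b$ has entry $x_i^b$ in position $i$, and the supremum is over arbitrary
common inputs of the other users. Let $a_i^*$ be the supremum of $a_i$ over
$x_i^0,x_i^1$.
\end{Defs}

Blanket and clone decompositions \cite{balle,fmt1,fmt2,su1}, and the recent
asymptotic analyses \cite{takagi,shvets}, rely on a randomizer or a component
shared by the users. Personalized budgets are studied in
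\cite{echo,chen,source}. Re-identification of messages is studied in
\cite{carey,su2}.

The closest work on unrelated message laws concerns permutation mixtures. Han and
Niles-Weed \cite[Theorem 1.6]{hnw} bound the effect of changing one law. Their
bound needs a finite $\chi^2$ diameter, which fails for Laplace budgets that
differ by a factor of two, and it is exponential in the $\chi^2$ capacity. They
and Liang and Han \cite{lh} also relate the divergence of a shuffled batch from
an i.i.d.\ batch to a log-determinant of an overlap matrix, whose trace is our
$\kappa$. Their results suggested the form of Lemma~\ref{lem:spectral}. That
divergence can be of order $\kappa\log n$, so an upper bound on it cannot give
\eqref{eq:intro}. We need two such divergences to cancel.

\section{Privacy Analysis}

We first define the confounding effect and give an attack. We then bound the
total leakage of a batch with fixed laws, and finally pass to worst-case
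datasets.

\subsection{Confounding Effect}

Let $P_i=\frac12(R_i(x_i^0)+R_i(x_i^1))$. Consider the test that attributes a
message $y$ to user $i$ with probability
$P_i(y)/(P_i(y)+\sum_{j\ne i}\beta_jP_j(y))$. It recognizes a message drawn from
$P_i$ with probability
\[
r_i=\int\frac{P_i^2}{P_i+\sum_{j\ne i}\beta_jP_j}.
\]
If all $P_i$ coincide, this is the clone rate
$1/(1+\sum_{j\ne i}e^{-\epsilon_j})$. For any family of laws $P=(P_i)$ we also
use the unweighted quantities
\[
\Lambda=\sum_iP_i,\qquad \kappa_i(P)=\int\frac{P_i^2}{\Lambda},\qquad
\kappa(P)=\sum_i\kappa_i(P).
\]
The best test for the sender of a random message succeeds with probability
$p=\frac1n\int\max_iP_i$, and $p^2\le\kappa(P)/n\le p$.

Local privacy gives $R_i(x_i^1)=(1+t_ig_i)P_i$ and $R_i(x_i^0)=(1-t_ig_i)P_i$,
where $|g_i|\le1$ and $P_ig_i=0$. Take $Y_i\sim P_i$ and $Y_j\sim R_j(x_j)$ for
$j\ne i$. The two output laws have densities $1\pm t_i\E[g_i(Y_i)\mid S]$ with
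respect to the law of $S$. Therefore
\begin{equation}\label{eq:score}
\Delta\big(M(D^0),M(D^1)\big)=t_i^2\,\E\big(\E[g_i(Y_i)\mid S]\big)^2 .
\end{equation}

\begin{proposition}[Linear attack]\label{prop:attack}
For any inputs $x_j$ of the other users,
\[
a_i\ge\int\frac{g_i^2P_i^2}{P_i+\sum_{j\ne i}R_j(x_j)}.
\]
\end{proposition}
\begin{proof}
Call the integral $I$. Let $f=g_iP_i/(P_i+\sum_{j\ne i}R_j(x_j))$ and
$G=\sum_jf(Y_j)$. Then $G$ is a function of $S$,
$\operatorname{Cov}(g_i(Y_i),G)=I$, and $\Var G\le I$. Apply Cauchy--Schwarz and
\eqref{eq:score}.
\end{proof}

\subsection{Quantifying the Total Leakage}

This subsection proves the following inequality. It resembles Foster's theorem
\cite{foster}, which controls a weighted sum of effective resistances without
controlling each of them.

\begin{proposition}\label{prop:core}
Let $Y_i\sim P_i$ be independent, with arbitrary laws, and let $S$ be their
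multiset. If $|g_i|\le1$ and $P_ig_i=0$ for all $i$, then
\[
\sum_i\E\big(\E[g_i(Y_i)\mid S]\big)^2\le C\kappa(P).
\]
\end{proposition}

It suffices to treat finite $\Y$. Indeed, take increasing finite partitions that
generate the $\sigma$-field, and replace $g_i$ by its $P_i$-average on each cell.
By Cauchy--Schwarz on each cell, no $\kappa_i$ increases. By martingale
convergence, the left side converges to the original one.

From now on $\Y$ is finite and $\Lambda>0$. Multisets are count vectors, and
$V+y$ is $V$ with one more copy of $y$. For a measure $\Gamma$, let $\Pi_\Gamma$
be the law of independent Poisson counts with means $\Gamma(y)$. Let
$W\sim\Pi_\Gamma$ be an independent batch of dummies. It satisfies
\begin{equation}\label{eq:mecke}
\E[W(y)F(W)]=\Gamma(y)\,\E F(W+y).
\end{equation}
For $T\subseteq[n]$, let $\PP_T$ be the law of $W+\sum_{v\in T}Y_v$, and put
\[
\En_T(f)=\sum_{v\in T}\Var_{P_v}f .
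\]
We omit the subscript $[n]$ and write $-u$ for $[n]\setminus\{u\}$. Adding an
independent message of law $\nu$ turns $\PP_T$ into $\nu*\PP_T$.

\subsubsection{Hiding One Extra Message}

An extra message can be passed off as a dummy. It can also take the place of a
user's message, which must then be hidden in turn. If each displaced message is
hidden using only earlier users, the costs are orthogonal.

\begin{lemma}\label{lem:insert}
Let $\Gamma>0$. Suppose that
$(P_vf)^2\le\frac12\big(\Gamma f^2+\En_{T\cap[v-1]}(f)\big)$ for every $v\in T$
and every $f$. Then every probability law $\nu$ satisfies
\[
\chi^2(\nu*\PP_T\,\|\,\PP_T)\le
\sup_{f\ne0}\frac{(\nu f)^2}{\Gamma f^2+\frac12\En_T(f)} .
\]
\end{lemma}
\begin{proof}
We use induction on $|T|$. For $v\in T$ put $T'=T\cap[v-1]$. Let $X_v$ be the
density of $P_v*\PP_{T'}$ with respect to $\PP_{T'}$, evaluated at
$W+\sum_{j\in T'}Y_j$. The induction hypothesis gives $\E X_v^2\le2$.

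The quadratic form in the denominator is positive definite, so some $f$ solves
\[
\nu(y)=\Gamma(y)f(y)+\tfrac12\sum_{v\in T}P_v(y)\big(f(y)-P_vf\big),
\qquad y\in\Y .
\]
Define $V=W+\sum_{v\in T}Y_v$ and
\[
\Xi=\sum_yW(y)f(y)+\tfrac12\sum_{v\in T}\big(f(Y_v)-P_vf\big)X_v .
\]
Let $Y_v'$ be an independent copy of $Y_v$. For bounded $F$ and any $h$,
\[
\E[h(Y_v)X_vF(V)]=\E[h(Y_v)F(V+Y_v')]=\E[h(Y_v')F(V+Y_v')].
\]
The first equality is the definition of $X_v$, and the second exchanges $Y_v$
and $Y_v'$. Together with \eqref{eq:mecke}, this gives
$\E[\Xi F(V)]=\sum_y\nu(y)\E F(V+y)$. Thus $\E[\Xi\mid V]$ is the density of
$\nu*\PP_T$, and the divergence is at most $\Var\Xi$.

Reveal $W$ first and then the $Y_v$ in order. The terms indexed by $v$ are
martingale differences, so
\[
\Var\Xi=\Gamma f^2+\tfrac14\sum_{v\in T}\Var_{P_v}(f)\,\E X_v^2
\le\Gamma f^2+\tfrac12\En_T(f)=\nu f .
\]
The ratio in the statement equals $\nu f$ at this $f$.
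\end{proof}

We next find dummies of mass $O(\kappa)$ that satisfy this hypothesis, even after
any one user is removed. Put $k_v=2\kappa_v$ and order the users so that
$k_1\le\dots\le k_n$. Define
\[
\Y'=\{y:\max_vP_v(y)>\Lambda(y)/2\},\qquad
\Gamma'=\Lambda\mathbf 1_{\Y'},\qquad
\Gamma^\theta=\Gamma'+16\sum_v\min(k_v,\theta)P_v .
\]
Since $\Gamma'\le4\sum_vP_v^2/\Lambda$, we have $|\Gamma'|\le4\kappa$ and
$|\Gamma^\theta|\le36\kappa$. Write $\Lambda_{-u}=\Lambda-P_u$. Then
$\Lambda_{-u}+\Gamma'\ge\Lambda/2$, so Cauchy--Schwarz gives, for all $u,v,f$,
\begin{equation}\label{eq:cs}
(P_vf)^2\le\kappa_v\Lambda f^2\le k_v(\Lambda_{-u}+\Gamma')f^2 .
\end{equation}
The next proof uses a level-set truncation familiar from spectral profile bounds
\cite{gmt}.

\begin{lemma}\label{lem:level}
For all users $u,i$, all $T\subseteq[n]\setminus\{u\}$ and all $f$,
\[
(P_if)^2\le4\sum_{v\in T}k_v(P_vf)^2
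+4k_i\Big[\En_T(f)+\Gamma'f^2+\sum_{v\notin T\cup\{u\}}P_vf^2\Big].
\]
\end{lemma}
\begin{proof}
Let $b$ be the bracket and let $\tau=(2\sum_{v\in T}k_v(P_vf)^2)^{1/2}$. The set
$U=\{v\in T:P_vf>\tau\}$ satisfies $\sum_{v\in U}k_v\le\frac12$. Put
$h=(f-\tau)_+$ and $q=(\Lambda_{-u}+\Gamma')h^2$.

For $v\in T\setminus U$ we have $h\le|f-P_vf|$, so $P_vh^2\le\Var_{P_v}f$. For
$v\in U$, truncation does not increase variance, so \eqref{eq:cs} gives
$P_vh^2\le\Var_{P_v}f+k_vq$. Use $h\le|f|$ in the remaining terms of $q$. This
gives $q\le b+q/2$. Hence $P_if\le\tau+P_ih\le\tau+\sqrt{2k_ib}$. Apply the same
argument to $-f$, and square.
\end{proof}

\begin{lemma}\label{lem:dummies}
Fix a user $u$ and put $\chi_u=\chi^2(\PP\|\PP_{-u})$.
\begin{enumerate}
\item[(a)] If $\Gamma=\Gamma^\theta$ with $0<\theta\le1/8$, then
$\chi_u\le\max(1,k_u/\theta)$.
\item[(b)] If $\Gamma\ge\Gamma^{1/8}$, then Lemma~\ref{lem:insert} applies to
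$T=[n]\setminus\{u\}$, and $\chi_u\le1$. Moreover, for all $i$ and $f$,
\begin{equation}\label{eq:remove}
(P_if)^2\le\tfrac12\big(\Gamma f^2+\En_{-u}(f)\big),\qquad
\Gamma f^2+\En(f)\le8\big(\Gamma f^2+\tfrac12\En_{-u}(f)\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Put $m_v=\min(k_v,\theta)$ and $T_i=\{v<i:v\ne u,\ k_v\le\theta\}$. We have
$m_v=k_v$ on $T_i$, and $m_v\ge m_i$ outside $T_i\cup\{u\}$. Also
$4m_i\le\frac12$. Lemma~\ref{lem:level} therefore gives, for every $i$,
\begin{equation}\label{eq:tri}
(P_if)^2\le\frac{k_i}{2m_i}\big(\Gamma^\theta f^2+\En_{T_i}(f)\big).
\end{equation}
So Lemma~\ref{lem:insert} applies to $T=\{v\ne u:k_v\le\theta\}$. Take $\nu=P_u$
and use \eqref{eq:tri} with $i=u$. The divergence is at most $k_u/m_u$. Adding
the remaining users' messages is post-processing, which proves (a).

For (b), take $\theta=1/8$. If $k_i\le1/8$, the factor in \eqref{eq:tri} is
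$\frac12$. Otherwise $\Gamma\ge2P_i$, so $(P_if)^2\le\frac12\Gamma f^2$. This
proves everything except the last inequality of \eqref{eq:remove}.

Let $w=P_u/\Lambda_{-u}$ outside $\Y'$ and $w=0$ on $\Y'$. Then $0\le w\le1$ and
$\sum_{v\ne u}P_vw\le1$. Using $f^2\le2(f-P_vf)^2+2(P_vf)^2$, we get
\[
P_uf^2\le\Gamma'f^2+\sum_{v\ne u}P_v(wf^2)
\le\Gamma f^2+2\En_{-u}(f)+2\max_v(P_vf)^2
\le2\Gamma f^2+3\En_{-u}(f).
\]
Since $\En(f)\le\En_{-u}(f)+P_uf^2$, the claim follows.
\end{proof}

\subsubsection{Interpolating to a Poisson Batch}

Define $\Phi(\Gamma)=\KL(\PP\,\|\,\Pi_{\Lambda+\Gamma})$. The log-ratio of two
Poisson laws is affine in the counts, and $\PP$ has mean $\Lambda+\Gamma$. Hence,
for every $\mu>0$,
\begin{equation}\label{eq:proj}
\KL(\PP\|\Pi_\mu)=\Phi(\Gamma)+\KL(\Pi_{\Lambda+\Gamma}\|\Pi_\mu).
\end{equation}
For $y\in\Y$ define the mixture
\[
\QQ_y=\frac{\Gamma(y)\PP+\sum_uP_u(y)\PP_{-u}}{\Gamma(y)+\Lambda(y)} .
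\]
The following is a Poisson form of de Bruijn's identity; compare \cite{khj}.

\begin{lemma}\label{lem:derivative}
$\Phi$ is continuous, and $\Phi(\Gamma)\to0$ as $\min_y\Gamma(y)\to\infty$. If
$\Gamma(y)>0$, then $\partial\Phi/\partial\Gamma(y)=-\KL(\PP\|\QQ_y)$.
\end{lemma}
\begin{proof}
Locally uniformly in $\Gamma$, $\PP(V)$ decays factorially in $|V|$. This gives
continuity. Let $\rho=\PP/\Pi_{\Lambda+\Gamma}$. While the support of $\Gamma$ is
fixed, so is that of $\PP$, and on it $|\log\rho(V)|=O((1+|V|)^2)$ locally
uniformly. We may therefore differentiate term by term.

Splitting the copies of $y$ according to their source gives
\[
(V(y)+1)\,\PP(V+y)=(\Lambda(y)+\Gamma(y))\,\QQ_y(V).
\]
Hence $\rho(V+y)/\rho(V)=\QQ_y(V)/\PP(V)$. The derivative of $\PP(V)$ in
$\Gamma(y)$ is $\PP(V-y)-\PP(V)$, and the derivative of $\log\rho$ has
$\PP$-mean zero. So the derivative of $\Phi$ is
$\E\log(\rho(V+y)/\rho(V))=-\KL(\PP\|\QQ_y)$.

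Given $S$, the density of $S+W$ with respect to $\Pi_\Gamma$, evaluated at $S+W$,
is at most $\prod_y((W(y)+n)/\Gamma(y))^{S(y)}$. By \eqref{eq:proj}, convexity
and Jensen's inequality,
$\Phi(\Gamma)\le\KL(\PP\|\Pi_\Gamma)\le n\log(1+n/\min_y\Gamma(y))$.
\end{proof}

Fix $\Gamma_0\ge\Gamma^{1/8}$. Put $B=\Lambda+\Gamma_0$ and $p_u=P_u/B$. On
$L^2(B)$ consider the positive semidefinite operator $Af=\sum_u(P_uf)p_u$. It
satisfies
\begin{equation}\label{eq:form}
\langle f,(I-A)f\rangle=\Gamma_0f^2+\En(f).
\end{equation}
Its eigenvalues $\lambda_j$ therefore lie in $[0,1)$. For any function $\varphi$,
\begin{equation}\label{eq:trace}
\sum_u\langle p_u,\varphi(A)p_u\rangle=\sum_j\lambda_j\varphi(\lambda_j),
\qquad\text{and in particular}\qquad\sum_j\lambda_j\le\kappa .
\end{equation}

\begin{lemma}\label{lem:spectral}
With $\Psi=\sum_j\lambda_j\log\frac1{1-\lambda_j}$, we have
$|\Phi(0)-\frac12\Psi|\le C(\kappa+|\Gamma_0|)$.
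\end{lemma}
\begin{proof}
Write $d_u=\KL(\PP\|\PP_{-u})\le\log(1+\chi_u)$. By convexity,
\begin{equation}\label{eq:convex}
\KL(\PP\|\QQ_y)\le\sum_u\frac{P_u(y)}{\Lambda(y)+\Gamma(y)}\,d_u .
\end{equation}

\emph{Step 1: from $0$ to $\Gamma_0$.} First follow $\Gamma=\tau\Gamma'$,
$0<\tau\le1$. For $y\in\Y'$ we have $\QQ_y\ge\frac\tau{1+\tau}\PP$. So $\Phi$
decreases by at most $|\Gamma'|\int_0^1\log(1+1/\tau)\,d\tau\le C\kappa$.

Next follow $\Gamma^\theta$, $0<\theta\le1/8$, whose derivative is
$16\sum_{i:k_i>\theta}P_i\le16\Lambda$. Lemma~\ref{lem:dummies}(a) gives
$d_u\le\log2+\log_+(k_u/\theta)$. By \eqref{eq:convex},
\[
-\frac{d\Phi}{d\theta}\le16\Big(\#\{i:k_i>\theta\}\log2
+\sum_u\log_+(k_u/\theta)\Big).
\]
The integral is at most $16(1+\log2)\sum_uk_u\le C\kappa$.

On the segment from $\Gamma^{1/8}$ to $\Gamma_0$ we have $d_u\le\log2$.
Altogether,
\[
0\le\Phi(0)-\Phi(\Gamma_0)\le C(\kappa+|\Gamma_0|).
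\]
For the rest of the proof take $\Gamma=\Gamma_0+\eta B$, so that
$\Lambda+\Gamma=(1+\eta)B$. Lemma~\ref{lem:derivative} gives
\begin{equation}\label{eq:integral}
\Phi(\Gamma_0)=\int_0^\infty\sum_yB(y)\,\KL(\PP\|\QQ_y)\,d\eta .
\end{equation}
We will use $\omega_u=\min(1,\kappa_u/\eta)$, which satisfies
$\int_0^\infty\omega_u^{3/2}d\eta=3\kappa_u$.

\emph{Step 2: upper bound.} By \eqref{eq:convex}, the integrand is at most
$\sum_ud_u/(1+\eta)$. Let $L=d\PP/d\PP_{-u}$. By \eqref{eq:mecke}, in the batch
$V$ without user $u$ we have $L=\E[X\mid V]$, where
$X=\sum_yW(y)P_u(y)/\Gamma(y)$. The variable $X$ has mean $1$ and variance at
most $\kappa_u/\eta$. Thus $d_u\le\kappa_u/\eta$, and the range $\eta\ge1$
contributes at most $\kappa$.

The coefficients of $X$ are nonnegative, so
$\E e^{\tau(1-X)}\le e^{\tau^2\kappa_u/(2\eta)}$ for $\tau\ge0$. Integrating the
resulting lower tail bound, and using $X\ge0$, gives
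$\E(1-L)_+^3\le\E(1-X)_+^3\le4\omega_u^{3/2}$. For $x\ge0$ we have
$x\log x-x+1\le\frac12(x-1)^2+\frac12(1-x)_+^3$. Therefore
\[
d_u\le\tfrac12\chi_u+2\omega_u^{3/2}.
\]
Lemma~\ref{lem:insert}, the second inequality of \eqref{eq:remove} for
$\Gamma_0$, and \eqref{eq:form} give
$\chi_u\le\langle p_u,(\eta I+\frac18(I-A))^{-1}p_u\rangle$. By
\eqref{eq:trace},
\[
\int_0^1\sum_u\chi_u\,d\eta\le
\sum_j\lambda_j\log\Big(1+\frac8{1-\lambda_j}\Big)\le\Psi+\kappa\log9 .
\]
Hence $\Phi(\Gamma_0)\le\frac12\Psi+C\kappa$.

\emph{Step 3: lower bound.} Fix $0<\eta\le1$ and define
\[
J=(1+\eta)I-A,\qquad N_u=\frac{p_u}{1+\eta},\qquad
f_u=J^{-1}p_u,\qquad h_u=P_uf_u .
\]
Then $\sum_uN_u\le1$ and $\langle f,Jf\rangle=\Gamma f^2+\En(f)$. Since
$h_u=\sup_f(P_uf)^2/\langle f,Jf\rangle$, inequalities \eqref{eq:cs} and
\eqref{eq:remove} give $h_u\le\omega_u$. The Neumann series of $J^{-1}$ shows
that $f_u\ge0$. Moreover $P_vf_u\le\sqrt{h_uh_v}$, so
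\[
f_u=N_u+\sum_v(P_vf_u)N_v\le N_u+\sqrt{h_u}\le2 .
\]
Split $\Y$ according to whether $N_u\ge\sqrt{h_u}$. This gives
\begin{equation}\label{eq:cubic}
\Gamma f_u^3\le8\,\Gamma N_u^3+2\sqrt{h_u}\,\Gamma f_u^2
\le8\kappa_u+2\omega_u^{3/2}.
\end{equation}

Fix $y$, and put $f=\sum_uN_u(y)f_u$ and
$h(y)=\langle f,Jf\rangle=\sum_uN_u(y)P_uf$. Consider the statistic
$G(V)=\sum_zV(z)f(z)$. Since $0\le f\le2$,
\[
\log\PP e^{G}-\PP G=\Gamma(e^f-1-f)+\sum_v\log P_ve^{f-P_vf}
\le\tfrac12h(y)+\Gamma f^3+\En(f).
\]
Also $\PP_{-u}e^G/\PP e^G=1/P_ue^f\le e^{-P_uf}$. Consequently
\[
\log\QQ_ye^G-\log\PP e^G\le-h(y)+\tfrac12\sum_uN_u(y)(P_uf)^2 .
\]
We have $(P_uf)^2\le h_uh(y)$, and $h(y)\le\sum_uN_u(y)h_u$ by convexity. So the
last sum is at most $\sum_uN_u(y)h_u^2$. Now apply the variational inequality
$\KL(\PP\|\QQ_y)\ge\PP G-\log\QQ_ye^G$. Convexity of $\Gamma f^3$ and $\En(f)$,
together with \eqref{eq:cubic}, yields
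\[
\KL(\PP\|\QQ_y)\ge\tfrac12h(y)
-\sum_uN_u(y)\big[8\kappa_u+3\omega_u^{3/2}+\En(f_u)\big].
\]

Multiply by $B(y)$, sum over $y$, and integrate over $0<\eta\le1$. We have
$\sum_yB(y)N_u(y)\le1$ and
\[
\int_0^1\sum_u\En(f_u)\,d\eta\le
\sum_j\int_0^\infty\frac{\lambda_j(1-\lambda_j)}{(1+\eta-\lambda_j)^2}\,d\eta
\le\kappa .
\]
So the error terms contribute at most $18\kappa$. For the main term,
\eqref{eq:trace} gives
\[
\sum_yB(y)h(y)=\frac1{(1+\eta)^2}\sum_j\frac{\lambda_j^2}{1+\eta-\lambda_j}
\ge\sum_j\frac{\lambda_j}{1+\eta-\lambda_j}-2\kappa ,
\]
because $1-\lambda/(1+\eta)^2\le2(1+\eta-\lambda)$. The integral of the right
side is at least $\Psi-2\kappa$. By \eqref{eq:integral},
$\Phi(\Gamma_0)\ge\frac12\Psi-19\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
For $z\in\{\pm1\}^n$ put $P_i^z=(1+z_ig_i/2)P_i$, and mark the associated
quantities with a superscript $z$. Since $\frac12P_i\le P_i^z\le\frac32P_i$, we
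have $\kappa^z\le\frac92\kappa$.

Fix $z$. Apply Lemma~\ref{lem:spectral} to both $P$ and $P^z$, with $\Gamma_0$
equal to the sum of their measures $\Gamma^{1/8}$. Then
$|\Gamma_0|\le C\kappa$. We have $B^z\le\frac32B$, and
$\En^z\ge\frac12\En$ because $\Var_Pf=\min_cP(f-c)^2$. By \eqref{eq:form} and the
min-max principle, the ordered eigenvalues satisfy
$1-\lambda_j^z\ge(1-\lambda_j)/3$. Hence
\[
\Psi^z\le\kappa^z\log3+\sum_j\log\frac1{1-\lambda_j}
\le\kappa^z\log3+\Psi+\kappa ,
\]
where we used $(1-\lambda)\log\frac1{1-\lambda}\le\lambda$. It follows that
$\Phi^z(0)\le\Phi(0)+C\kappa$ for every $z$.

Now let $Z$ be uniform on $\{\pm1\}^n$ and draw $Y_i\sim P_i^Z$. Marginally, the
$Y_i$ are independent with laws $P_i$. Computing mutual information with the
reference law $\Pi_\Lambda$ and using \eqref{eq:proj}, we get
\[
I(Z;S)=\E\Phi^Z(0)-\Phi(0)+\E\,\KL(\Pi_{\Lambda^Z}\|\Pi_\Lambda).
\]
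The last term is at most $\E\int(\Lambda^Z-\Lambda)^2/\Lambda\le\kappa/4$. Thus
$I(Z;S)\le C\kappa$.

Finally, $\E[Z_i\mid S]=\frac12\E[g_i(Y_i)\mid S]$. Independence of the $Z_i$ and
Pinsker's inequality give
\[
I(Z;S)\ge\sum_iI(Z_i;S)\ge\frac18\sum_i\E\big(\E[g_i(Y_i)\mid S]\big)^2 .
\qedhere
\]
\end{proof}

\subsection{Privacy Amplification}

We return to a general message space. To handle all datasets at once, we apply
the decomposition idea of \cite{balle,fmt1} to each user separately. Every user
contains a copy of her \emph{own} reference law, and nothing more is needed.

\begin{theorem}[Total privacy loss]\label{thm:main}
Let each $R_i$ be $\epsilon_i$-LDP, with any $\epsilon_i>0$.
\begin{enumerate}
\item[(a)] For every choice of input pairs,
\[
\sum_ie^{-\epsilon_i}a_i\le C\sum_ie^{-\epsilon_i}r_i .
\]
\item[(b)] For every such protocol and choice of pairs, there is a binary-input
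protocol with the same $\epsilon_i$ and the same $r_i$ in which $a_i\ge r_i/4$
for every $i$.
\item[(c)] If all $\epsilon_i\le2$ and $Q_i=R_i(x_i^*)$ for any fixed inputs
$x_i^*$, then $\sum_ia_i^*\le C\kappa(Q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For every input $x$ we have $R_j(x)\ge\beta_jP_j$. So user $j$ samples from
$P_j$ with probability $\beta_j$, and from a leftover law otherwise. Let $T$
contain each user $j$ independently with probability $\beta_j$. For $i\in U$, let
$\ell_i(U)=\E(\E[g_i(Y_i)\mid S_U])^2$, where $S_U$ is a batch with laws
$(P_j)_{j\in U}$. Joint convexity, post-processing and \eqref{eq:score} give
$a_i\le\E\,\ell_i(T\cup\{i\})$, and the right side does not involve the other
users' inputs. By Proposition~\ref{prop:core},
\[
\sum_i\beta_ia_i\le\E\sum_{i\in T}\ell_i(T)
\le C\int\E\,\frac{\sum_{i\in T}P_i^2}{\sum_{i\in T}P_i}.
\]
Fix a point of $\Y$ where the densities are not all zero, and put
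\[
m=\sum_i\beta_iP_i,\qquad q=\sum_i\frac{\beta_iP_i^2}{P_i+m}\le m,\qquad
L=\sum_{i\in T}P_i,\qquad L'=\sum_{i\in T}\frac{mP_i}{P_i+m}\le L .
\]
If $L\ge m/2$, then $P_i+m\le3L$ for $i\in T$. This event contributes at most
$3q$ to the expectation. If $L<m/2$, the ratio is at most $m/2$. Since
$\E L'=m-q$ and $\Var L'\le mq$, we have $\E(m-L')^2\le2mq$. Hence
$\Pr[L<m/2]\le8q/m$, and this event contributes at most $4q$. Finally,
$\int q\le\sum_i\beta_ir_i$.

(b) Let user $i$ send a sample from $P_i$ together with an independent
$\epsilon_i$-randomized response on her bit. Her new midpoint law is $P_i$ times
a fair bit, so $r_i$ is unchanged, and now $|g_i|=1$. In
Proposition~\ref{prop:attack}, give all other users input $0$, and integrate only
over messages with bit $1$. As $1/(1+e^{\epsilon_j})\le\beta_j$,
\[
a_i\ge\int\frac{P_i^2/4}{P_i/2+\sum_{j\ne i}\beta_jP_j}\ge\frac{r_i}4 .
\]

(c) Every choice of pairs has $e^{-2}Q_i\le P_i\le e^2Q_i$, so
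$r_i\le e^8\kappa_i(Q)$. The number $a_i$ depends only on the pair of user $i$.
We may therefore take the suprema in (a) separately.
\end{proof}

We now convert the bound to DP. In a $K$-round protocol, the same randomizers are
run with fresh randomness and a fresh shuffle in each round. A user's input may
depend on her own data and on earlier outputs, as in federated learning.

\begin{theorem}[Central guarantees]\label{thm:dp}
Let $R_i$ be $(\epsilon_i,\delta_i)$-LDP with $0<\epsilon_i\le1$. Put
$Q_i=R_i(x_i^*)$ for fixed inputs, and $\bar\delta=\sum_j\delta_j$. For
$\gamma\in(0,1)$ let $\alpha=C\kappa(Q)/(\gamma n)$. There is a set of at least
$(1-\gamma)n$ users, not depending on the data, such that the following holds for
each user $i$ in it.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, one round is $(\epsilon,\delta)$-DP for $i$
with
\[
\delta=(1+e^\epsilon)\Big(\min\Big\{\frac{\epsilon_i\sqrt\alpha}2,\
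\frac{\alpha\epsilon_i^2}{4\tanh(\epsilon/2)}\Big\}+\bar\delta\Big).
\]
\item[(b)] For every $\delta\in(0,1)$, $K$ rounds are
$(\epsilon,\ \delta+(1+e^\epsilon)K\bar\delta)$-DP for $i$ with
\[
\epsilon=\alpha K\epsilon_i^2+\epsilon_i\sqrt{8\alpha K\log(1/\delta)}
+2\epsilon_i\log(1/\delta).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
As in \cite{fmt1}, we first pass to pure randomizers. Clip the density of
$R_i(x)$ to the band $[e^{-\epsilon_i}Q_i,e^{\epsilon_i}Q_i]$. This removes mass
at most $\delta_i$ and adds mass at most $\delta_i$. Restore total mass one by
mixing with the appropriate edge of the band. The result is within total
variation $\delta_i$ of $R_i(x)$. The new randomizer is $2\epsilon_i$-LDP and
still has law $Q_i$ at $x_i^*$. The replacement changes a $K$-round transcript by
at most $K\bar\delta$ in total variation, which accounts for the terms with
$\bar\delta$.

By Theorem~\ref{thm:main}(c) and Markov's inequality, at least $(1-\gamma)n$
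users of the new protocol have $a_i^*\le\alpha/4$. Fix one of them. Put
$t=\tanh\epsilon_i$ and $v=\alpha\epsilon_i^2$. Write two neighboring output laws
as $\mu_1=(1+\xi)\mu$ and $\mu_0=(1-\xi)\mu$. Then $\mu\xi=0$, $|\xi|\le t$ and
$\mu\xi^2\le\alpha t^2/4\le v$.

(a) With $\tau=\tanh(\epsilon/2)$,
\[
\int(\mu_1-e^\epsilon\mu_0)_+=(1+e^\epsilon)\,\mu(\xi-\tau)_+
\le\frac{1+e^\epsilon}2\big(\sqrt{v+\tau^2}-\tau\big).
\]
The last factor is at most $\min\{\sqrt v,v/(2\tau)\}$.

(b) The privacy loss $\ell=\log(\mu_1/\mu_0)=2\operatorname{artanh}\xi$ satisfies
$|\ell|\le2\epsilon_i|\xi|/t$. Hence $\mu_1\ell^2\le2v$ and
$\mu_1\ell\le(\mu_1-\mu_0)\ell\le v$. For $0<\lambda\le1/(2\epsilon_i)$, the
inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$\mu_1e^{\lambda\ell}\le e^{v(\lambda+2\lambda^2)}$. This holds conditionally on
every history, so the bounds multiply over rounds, as in \cite{mironov}. By
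Markov's inequality, the total privacy loss exceeds
$Kv+2\lambda Kv+\log(1/\delta)/\lambda$ with probability at most $\delta$. Choose
$\lambda=\min\{1/(2\epsilon_i),\sqrt{\log(1/\delta)/(2Kv)}\}$.
\end{proof}

For pure randomizers, part (b) allows arbitrarily small $\delta$. Its linear term
also reflects a real loss. Repeating a worst pair of datasets $K$ times gives a
Bhattacharyya coefficient of at most $e^{-Ka_i^*t_i^2/2}$, while
$(\epsilon,\delta)$-close laws have coefficient at least
$e^{-\epsilon}(1-\delta)$. So every valid guarantee has
$\epsilon\ge Ka_i^*t_i^2/2+\log(1-\delta)$.

The exceptional users can be protected by actually sending the dummies.

\begin{theorem}[Every user, with dummies]\label{thm:dummy}
Let $R_i$ be $\epsilon_i$-LDP with $\epsilon_i\le1$, and put $Q_i=R_i(x_i^*)$ for
fixed inputs. Let $s\ge C$. Suppose the shuffler adds an independent Poisson
batch with intensity
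\[
\Gamma=s\Big(\frac{\sum_vQ_v^2}{\sum_vQ_v}+\sum_v\kappa_v(Q)\,Q_v\Big),
\]
whose expected size is $2s\kappa(Q)$. Then every user $u$ has
$a_u^*\le C(\kappa_u(Q)+1/s)$.
\end{theorem}
\begin{proof}
Fix neighboring datasets that differ at $u$. Let $P_u$ be the midpoint law of
$u$, and let $P_v=R_v(x_v)$ for $v\ne u$. Then $e^{-1}Q_v\le P_v\le eQ_v$ for all
$v$. Pass to a finite partition as before. By Cauchy--Schwarz on each cell, the
quantities built from the discretized laws satisfy
\[
k_u\le C\kappa_u(Q),\qquad \Gamma'+16\sum_vk_vP_v\le(C/s)\Gamma .
\]
For $s\ge C$, Lemma~\ref{lem:dummies}(b) applies. Lemma~\ref{lem:level} with
$i=u$ and $T=[n]\setminus\{u\}$ gives
\[
(P_uf)^2\le C(\kappa_u(Q)+1/s)\big(\Gamma f^2+\tfrac12\En_{-u}(f)\big).
\]
The laws $\nu_\pm=(1\pm g_u)P_u$ satisfy the same bound with an extra factor $4$,
since $|\nu_\pm f|\le2P_u|f|$ and $\En_{-u}(|f|)\le\En_{-u}(f)$. By
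Lemma~\ref{lem:insert}, both $\nu_\pm*\PP_{-u}$ have $\chi^2$ divergence at most
$C(\kappa_u(Q)+1/s)$ from $\PP_{-u}$. Since $\Delta\le H^2\le\chi^2$ and $H$ is a
metric, $\Delta(\nu_-*\PP_{-u},\nu_+*\PP_{-u})$ has a bound of the same form. As
in \eqref{eq:score}, the divergence between the actual outputs is $t_u^2$ times
this one.
\end{proof}

\section{Results on Concrete Mechanisms}\label{sec:examples}

\textbf{Laplace mechanisms.} Let $R_i(x)=x+\mathrm{Lap}(1/\epsilon_i)$ for
$x\in[0,1]$, with any budgets in $(0,1]$. Take $Q_i=R_i(0)$. For the pair $(0,1)$
and $y<0$, we have $|g_i|=1$ and $Q_i/2\le P_i\le Q_i$.
Proposition~\ref{prop:attack}, with all other inputs $0$, gives
$a_i^*\ge\kappa_i(Q)/8$. With Theorem~\ref{thm:main}(c),
\[
\frac\kappa8\le\sum_ia_i^*\le C\kappa,\qquad
\kappa=\int_0^\infty
\frac{\sum_i\epsilon_i^2e^{-2\epsilon_iy}}{\sum_i\epsilon_ie^{-\epsilon_iy}}\,dy
\le1+\frac1e\log\frac{\epsilon_{\max}}{\epsilon_{\min}} .
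\]
The last bound integrates the supremum of $\epsilon e^{-\epsilon y}$ over
$\epsilon\in[\epsilon_{\min},\epsilon_{\max}]$. For the range $[0.05,1]$ used in
\cite{source}, it gives $\kappa<2.2$ for every $n$ and every list of budgets.

\textbf{Gaussian mechanisms.} For $Q_i=\mathcal N(0,\sigma_i^2)$, the same
envelope argument gives
$\kappa\le1+\sqrt{2/(\pi e)}\log(\sigma_{\max}/\sigma_{\min})$.
Theorem~\ref{thm:dp} applies whenever the mechanisms are calibrated to
$(\epsilon_i,\delta_i)$-LDP with $\epsilon_i\le1$.

\textbf{Testing errors are not clone weights.} Let user $1$ send a fair tag in
$\{\mathsf A,\mathsf B\}$ and a randomized response bit. Let each other user send
$(\mathsf A,0)$ and $(\mathsf A,1)$ with probability $1/4$ each, and a blank
otherwise. The rejection regions of \cite{source} give both type I errors the
value $1/4$ for every other user. Counting these as clones would send the loss of
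user $1$ to zero as $n$ grows. But only user $1$ uses tag $\mathsf B$, so
Proposition~\ref{prop:attack} gives $a_1\ge1/2$.

\textbf{Exceptional users are unavoidable.} Take $2m$ symbols in $m$ pairs, and
give everyone budget $1$. Each symbol is sent deterministically by $k$ users. On
each pair, $b$ further users run randomized response. Then $\kappa\le2m$, and
every user has $r_i\le e/k$. The analyzer can subtract the deterministic
messages. Proposition~\ref{prop:attack} and Cauchy--Schwarz then give
$a_i\ge1/b$ for the remaining $mb\ge\kappa b/2$ users, however large $k$ is.

Thus no bound $a_i\le Cr_i$ holds for each user. The example also matches the
bound $C\kappa b$ from Theorem~\ref{thm:main}(c) on the number of users with
$a_i^*\ge1/b$. If $b=1$ and Poisson dummies are added, the same attack has
$\Gamma$ added to its denominator. Some pair receives intensity at most
$|\Gamma|/m$, so some user has $a_i\ge1/(1+2|\Gamma|/\kappa)$. The term $1/s$ in
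Theorem~\ref{thm:dummy} therefore has the right order for Poisson dummies.

\textbf{One round cannot always have negligible $\delta$.} Let each user send her
name and a $1$-LDP randomized response with probability $p$, and a blank
otherwise. Then $\kappa\le1+pn$, while every user needs $\delta=\Omega(p)$ at
$\epsilon=1/2$. For $p\ge1/n$, this matches the order $\kappa/n$ of
Theorem~\ref{thm:dp}(a) at fixed $\gamma$.

\section{Conclusion}

For arbitrary pure personalized randomizers, testing single messages bounds the
total central loss of shuffling, weighted by $e^{-\epsilon_i}$, up to a universal
constant. No bound in terms of the budgets and recognition probabilities has a
better order. For budgets at most $1$, the average user has loss
$O(\kappa/n)$ relative to her maximal local loss, and dummy messages give a bound
for every user. Finding a constant small enough for numerical accounting remains
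open.

\begin{thebibliography}{99}
\bibitem{balle} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim. The privacy
blanket of the shuffle model. In \emph{CRYPTO}, 2019.
\bibitem{bittau} A. Bittau et al. Prochlo: Strong privacy for analytics in the
crowd. In \emph{SOSP}, 2017.
\bibitem{carey} CJ Carey et al. Measuring re-identification risk.
arXiv:2304.07210, 2023.
\bibitem{chen} E Chen, Y. Cao, and Y. Ge. A generalized shuffle framework for
privacy amplification: Strengthening privacy guarantees and enhancing utility. In
\emph{AAAI}, 2024.
\bibitem{erlingsson} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan,
K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central
differential privacy via anonymity. In \emph{SODA}, 2019.
\bibitem{fmt1} V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A
simple and nearly optimal analysis of privacy amplification by shuffling. In
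\emph{FOCS}, 2021.
\bibitem{fmt2} V. Feldman, A. McMillan, and K. Talwar. Stronger privacy
amplification by shuffling for R\'enyi and approximate differential privacy. In
\emph{SODA}, 2023. Errata in arXiv:2208.04591.
\bibitem{foster} R. M. Foster. The average impedance of an electrical network. In
\emph{Reissner Anniversary Volume}, 1949.
\bibitem{gmt} S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the
spectral profile. \emph{Electronic Journal of Probability}, 11, 2006.
\bibitem{hnw} Y. Han and J. Niles-Weed. Approximate independence of permutation
mixtures. arXiv:2408.09341, version of September 2024.
\bibitem{khj} I. Kontoyiannis, P. Harremo\"es, and O. Johnson. Entropy and the
law of small numbers. \emph{IEEE Transactions on Information Theory}, 51, 2005.
\bibitem{lh} Y. Liang and Y. Han. Sharp mean-field analysis of permutation
mixtures and permutation-invariant decisions. arXiv:2509.12584, revised 2026.
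\bibitem{source} Y. Liu, Y. Liu, L. Xiong, Y. Gu, and H. Chen. Enhanced privacy
bound for shuffle model with personalized privacy. arXiv:2407.18157, 2024.
\bibitem{echo} Y. Liu, S. Zhao, L. Xiong, Y. Liu, and H. Chen. Echo of neighbors:
Privacy amplification for personalized private federated learning with shuffle
model. In \emph{AAAI}, 2023.
\bibitem{mironov} I. Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.
\bibitem{shvets} A. Shvets. Fixed-composition shuffle asymptotics in the
full-support Gaussian regime. arXiv:2602.09029, 2026.
\bibitem{su1} P. Su, H. Cheng, and P. Wang. Decomposition-based optimal bounds
for privacy amplification via shuffling. arXiv:2504.07414, 2025.
\bibitem{su2} P. Su, H. Cheng, and P. Wang. Bayesian advantage of
re-identification attack in the shuffle model. arXiv:2511.03213, 2025.
\bibitem{takagi} S. Takagi and S. P. Liew. Analysis of shuffling beyond pure
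local differential privacy. arXiv:2601.19154, 2026.
\end{thebibliography}

\end{document}
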